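\documentclass[1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Af}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\Spec}{Spec}
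\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}
\begin{frontmatter}
\title{Polynomial realizations of input-output equations beyond order one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A polynomial realization of a rational ODE model is a polynomial model, with unconstrained initial conditions, that has the same input-output equations. Falkensteiner, Ovchinnikov and Sendra decided the existence of polynomial realizations in order one. We solve this problem in order two, over algebraically closed fields of characteristic zero. Under the necessary condition that the inputs enter polynomially, a polynomial realization exists if and only if the observation algebra embeds in a polynomial ring. Two states then suffice, and over computable fields an algorithm finds such a realization or shows that there is none. In any order $n$, and over any field of characteristic zero, we give a valuative criterion and prove that $2n+2$ states suffice whenever some number does. We deduce that a polynomial model with one input-free output and input-output equation $y^my^{(n)}=P$, where $P$ has lower order in $y$, has a globally identifiable polynomial reparametrization with $2n+2$ states. The same holds for several measured states and monomial leading coefficients. Without a condition of this kind, the statement already fails in order two.
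\end{abstract}
\end{frontmatter}

\section{Introduction}

When the parameters of an ODE model are estimated from input-output (IO) data, the model may be replaced by any other model with the same IO-equations. Such a model is called a realization. One would like its coefficients to be globally identifiable, so that the estimation problem has a single solution. One would also like its right-hand sides to be polynomial, so that it is defined for every initial condition. The existence of such realizations is the subject of this paper.

For rational realizations, the existence question is geometric. Without inputs, it amounts to the unirationality of the variety defined by the IO-equation~\cite{Forsman}; for inputs and observability, see~\cite{PP,FPS}. A locally identifiable realization always exists~\cite{OPPS}, and a method for searching for identifiable ones is given in~\cite{MOS}. Polynomial realizations behave differently. The usual way of removing a denominator $q$ is to add $1/q$ as a new state. This imposes a constraint on the initial conditions, and the IO-equations generally change if the constraint is dropped. For the same reason, the theory of polynomial systems on varieties, or with a fixed initial state~\cite{Bartosiewicz}, does not settle the question.

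Falkensteiner, Ovchinnikov and Sendra~\cite{FOS} solved the problem for IO-equations of order one. They gave an algorithm for polynomial realizability and showed that a polynomial realization can be chosen observable. They also showed that an equation with a polynomial realization and a globally identifiable realization has a realization with both properties. For higher orders, they listed necessary conditions and left the algorithmic problem open~\cite[Section~3.2.2]{FOS}. As they point out, a general algorithm was lacking even for polynomial parametrizations of surfaces, which is the case of zero dynamics; a special class of surfaces is treated in~\cite{PDS}.

We prove three results, all in characteristic zero.
\begin{enumerate}
\item \emph{Order two, over an algebraically closed field} (Theorem~\ref{thm:two}). A model in which the inputs enter polynomially has a polynomial realization if and only if its observation algebra is isomorphic to a subalgebra of a polynomial ring. Without inputs, this says that all derivatives of the outputs can be parametrized by polynomials simultaneously. In that case, two states suffice. Over computable fields the condition is decidable (Algorithm~\ref{alg}), although the degree of the IO-equation does not bound the degree of a realization.
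\item \emph{Any order $n$, over any field} (Theorem~\ref{thm:general}). A polynomial realization exists if and only if there is a rational parametrization satisfying a local condition along each hypersurface. There is then one with $2n+2$ states over the same field.
\item \emph{Global identifiability in any order, for monomial denominators} (Theorem~\ref{thm:descent} and Corollary~\ref{cor:ident}). Consider a polynomial model that has a single input-free output, or whose outputs are distinct states. Suppose that its IO-equations express the highest derivatives with denominators that are monomials in the outputs. Then it has a globally identifiable polynomial reparametrization with $2n+2$ states.
\end{enumerate}
The reparametrization in the third result is not observable, and this cannot always be avoided (Example~\ref{ex:norm}). The condition on the denominators cannot simply be omitted (Example~\ref{ex:quadric}). We do not obtain a decision procedure in order three or higher, and we do not claim that the bound $2n+2$ is optimal.

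In order two, the difficulty is that the observation algebra need not be finitely generated. We replace it with a computable surface, in the spirit of Okamoto's spaces of initial conditions for the Painlev\'e equations~\cite{Okamoto}. To this surface we apply the cylinder theorem for open surfaces~\cite{MS,Russell} and the analysis of multiple fibers from Zhu's logarithmic Castelnuovo criterion~\cite{Zhu}. In higher orders, the main tool is a polynomial submersion from an affine space that avoids a given set of codimension two. The closest earlier result that we know is due to Kusakabe~\cite{Kusakabe}, who obtains polynomial maps with small critical loci, and holomorphic submersions.

The paper is organized as follows. Section~\ref{sec:prel} translates the realization problem into a question about derivations of a function field. Section~\ref{sec:two} treats second-order equations, and Section~\ref{sec:higher} treats arbitrary orders. Section~\ref{sec:ident} concerns identifiable parameters and ends with examples.

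\section{Preliminaries}\label{sec:prel}

Throughout, $k$ is a field of characteristic zero. A \emph{system over $k$} is
\begin{equation}\label{eq:system}
\Sigma=\begin{cases}\bx'=\mathbf f(\bu,\bx),\\ \by=\mathbf g(\bu,\bx),\end{cases}
\end{equation}
where $\mathbf f$ and $\mathbf g$ are tuples of rational functions over $k$ in the inputs $\bu$ and the states $\bx$. For a model with parameters $\bc$, we take $k=\CC(\bc)$.

\subsection{Realizations and identifiability}

Let $k(\bx)\langle\bu\rangle$ be the field of rational functions in $\bx,\bu,\bu',\bu'',\ldots$, with the derivation determined by $\bx'=\mathbf f$. The \emph{IO-ideal} of $\Sigma$ is the kernel of the differential homomorphism
\[
k\{\by,\bu\}\to k(\bx)\langle\bu\rangle,\qquad \by\mapsto\mathbf g,
\]
where $k\{\by,\bu\}$ is the ring of differential polynomials. The IO-equations are a characteristic set of this ideal. Forming the IO-ideal commutes with extension of $k$.

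\begin{definition}
A \emph{realization} of $\Sigma$ over a field $K\supseteq k$ is a system over $K$, with any number of states, that has the same IO-ideal as $\Sigma$ over $K$. It is \emph{polynomial} if its right-hand sides are polynomials in the states and inputs.

For $k=\CC(\bc)$, the field $\FF$ of \emph{IO-identifiable functions} is the smallest field containing $\CC$ over which the IO-ideal is defined. As in~\cite{FOS}, a \emph{globally identifiable reparametrization} is a realization with coefficients in $\FF$.
\end{definition}

\subsection{The observation algebra}

Let $k\langle\by,\bu\rangle$ be the differential subfield of $k(\bx)\langle\bu\rangle$ generated by $\mathbf g$ and $\bu$. The \emph{observation field} is $M=k\langle\by,\bu\rangle\cap k(\bx)$. By~\cite[Proposition~4.7]{DPR},
\[
k\langle\by,\bu\rangle=M(\bu,\bu',\bu'',\ldots).
\]
The \emph{order} of $\Sigma$ is the transcendence degree $n$ of $M$ over $k$. For one output, it is the order of the IO-equation in $y$. We assume that $n\ge1$. The system is \emph{observable} if $M=k(\bx)$.

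\begin{definition}
The system $\Sigma$ is \emph{input-polynomial} if the outputs, and the derivatives $a'$ of all $a\in M$, lie in $M[\bu]$. In this case, write
\[
y_i=\sum_\alpha y_{i\alpha}\bu^\alpha,\qquad a'=\sum_\alpha D_\alpha(a)\bu^\alpha .
\]
This defines a finite set $Y=\{y_{i\alpha}\}\subset M$ and a finite set $\cD=\{D_\alpha\}$ of $k$-derivations of $M$. The \emph{observation algebra} $\cA$ is the smallest $k$-subalgebra of $M$ that contains $Y$ and is stable under $\cD$.
\end{definition}

We have $\Frac\cA=M$, since $(\Frac\cA)(\bu,\bu',\ldots)$ is a differential field containing the outputs. A system without inputs is input-polynomial, and $\cA=k[\by,\by',\by'',\ldots]$.

\begin{lemma}\label{lem:dictionary}
The field $M$ depends only on the IO-ideal. The system $\Sigma$ has a polynomial realization over $k$ with states $\bz$ if and only if it is input-polynomial and there is a $k$-embedding $M\subseteq k(\bz)$ such that $Y\subset k[\bz]$ and every $D\in\cD$ extends to a derivation of $k[\bz]$.
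\end{lemma}

\begin{proof}
The differential field $k\langle\by,\bu\rangle$ depends only on the IO-ideal. Its subfield $M$ is the common kernel of the operators $\partial_{i,j}=\partial/\partial u_i^{(j)}$. Two realizations give the same $\partial_{i,j}$ for large $j$, because both operators annihilate a fixed finite set of generators of $k\langle\by,\bu\rangle$ over $k\langle\bu\rangle$. They then agree for all $j$, by the identity
\begin{equation}\label{eq:commutator}
[\partial_{i,j+1},\,d/dt]=\partial_{i,j}\qquad(j\ge0).
\end{equation}

A polynomial realization therefore identifies $M$ with a subfield of $k(\bz)$. The outputs and the elements $a'$ lie in $k(\bz)[\bu]\cap M(\bu,\bu',\ldots)=M[\bu]$. Comparing coefficients of $\bu^\alpha$ gives the stated conditions.

Conversely, let $\widetilde D_\alpha$ extend $D_\alpha$, and consider the system
\[
\bz'=\sum_\alpha\widetilde D_\alpha(\bz)\bu^\alpha,\qquad y_i=\sum_\alpha y_{i\alpha}\bu^\alpha.
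\]
Its differential field contains $M(\bu,\bu',\ldots)$ as a differential subfield, with the same outputs. So its IO-ideal is that of $\Sigma$.
\end{proof}

\subsection{Valuations}

A valuation $v$ of a finitely generated extension of $k$ is \emph{divisorial} if it is the order of vanishing along a prime divisor on a normal model of the field. We write $\cO_v$, $\fm_v$ and $\kappa(v)$ for its ring, maximal ideal and residue field. Its restriction to a subfield containing $k$ is either trivial or a positive integer multiple of a divisorial valuation. This standard fact follows from Abhyankar's inequality and~\cite[Lemma~2.45]{KM}.

For a derivation $D$, we call $v$ \emph{$D$-regular} if $D\cO_v\subseteq\cO_v$. If $\tau$ is a uniformizer of a $D$-regular valuation, then writing $a\neq0$ as a unit times $\tau^{v(a)}$ gives
\begin{equation}\label{eq:log}
\frac{Da}{a}\equiv v(a)\,\frac{D\tau}{\tau}\pmod{\cO_v}.
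\end{equation}

\section{Polynomial realizations}

\subsection{Second-order IO-equations}\label{sec:two}

In this subsection, $k$ is algebraically closed and $\Sigma$ is input-polynomial of order two. A \emph{model} is a smooth projective surface with function field $M$. Since $M\subseteq k(\bx)$, every model is rational by Castelnuovo's theorem.

\subsubsection{Technical preparation: poles of vector fields}

A \emph{polar curve} of a derivation $D$ on a model $S$ is an irreducible curve whose valuation is not $D$-regular. We call $S$ \emph{adapted} to $D$ if no $D$-regular divisorial valuation has its center contained in a polar curve of $D$.

Call a regular vector field $\delta$ \emph{reduced} at a point $p$ if either $\delta(p)\ne0$, or $\delta(p)=0$ and the eigenvalues of its linear part are not of the form $(ic,jc)$ with $c\in k$ and $i,j\in\ZZ_{>0}$. The zero of $\delta$ need not be isolated.

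\begin{lemma}\label{lem:local}
Suppose that $D=\delta/g$ near a point $p$ of a model, where $\delta$ is reduced at $p$ and $g\in\fm_p$. Then no $D$-regular divisorial valuation has center $p$. The same holds if $D$ is regular at $p$ and $D(p)\neq0$.
\end{lemma}

\begin{proof}
Let $v$ be such a valuation, with uniformizer $\tau$, and let $c\in\kappa(v)$ be the residue of $gD\tau/\tau$. By~\eqref{eq:log}, $\delta a/a\equiv v(a)c\pmod{\fm_v}$ for $a\ne0$. Hence $\delta$ preserves the ideals $I_j=\{a\in\cO_p: v(a)\ge j\}$. In particular, it preserves $I_1=\fm_p$, so $\delta(p)=0$.

Division by $\tau^j$ embeds $I_j/I_{j+1}$ in $\kappa(v)$ as a finite-dimensional subspace on which $\delta$ acts as multiplication by $jc$. This subspace is nonzero for some $j\geq1$, so $c$ is algebraic over $k$, and $c\in k$.

Next, $I_j\subseteq\fm_p^2$ for large $j$. Indeed, any $a\in\fm_p\setminus\fm_p^2$ is part of a local coordinate system $(a,b)$. The order of $da\wedge db$ along $v$ is independent of the coordinates and is at least $v(a)-1$. So $\fm_p/\fm_p^2$ is a quotient of some $I_1/I_j$, and the eigenvalues of $\delta$ on it lie in $c\,\ZZ_{>0}$. This contradicts reducedness.

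For the last assertion, choose $g\in\fm_p$ with $(Dg)(p)\ne0$. The vector field $gD$ has eigenvalues $(Dg)(p)$ and $0$, so it is reduced.
\end{proof}

\begin{lemma}\label{lem:adapted}
Every model becomes adapted to a given derivation $D$ after finitely many point blow-ups. A blow-up of an adapted model is adapted.
\end{lemma}

\begin{proof}
Assume $D\ne0$. By Seidenberg's theorem (\cite{Seid68}, see also~\cite[Chapter~1]{Brunella}), after blow-ups the foliation defined by $D$ is locally generated by a vector field $\delta_0$ that has isolated zeros and is everywhere reduced. Further blow-ups preserve this property and create only invariant curves.

Write $D=g_0\delta_0$ locally. We can arrange that the divisor defined by the functions $g_0$ is supported on a curve $\Delta$ with simple normal crossings, whose non-invariant components are disjoint and everywhere transverse to the foliation. To obtain transversality, consider the order of $\delta_0h$ on a smooth non-invariant curve $h=0$, at a point where this order is positive. If the point is singular for the foliation, a blow-up lowers the order by one. Otherwise, a blow-up preserves the order and makes the corresponding point singular.

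Put $\delta=h\delta_0$ near a non-invariant component $h=0$ of $\Delta$, and $\delta=\delta_0$ elsewhere. Then $\delta$ is everywhere reduced and tangent to $\Delta$. Moreover, $D=g\delta$, where $g$ is a local equation of a divisor $G$ supported on $\Delta$.

These properties persist when a crossing of $\Delta$ is blown up. At a crossing, $\delta=aA\,\partial_a+bB\,\partial_b$ has eigenvalues $(\lambda,\mu)$ with $\lambda\ne\mu$. Its lift is tangent to the total transform of $\Delta$. On the exceptional curve, it vanishes only at the two new crossings, with eigenvalues $(\lambda,\mu-\lambda)$ and $(\lambda-\mu,\mu)$. So the lift is reduced, and $G$ is replaced by its pullback.

Blowing up crossings according to the Euclidean algorithm makes the positive and negative parts of $G$ disjoint. Then $1/g\in\fm_p$ at every point $p$ of a polar curve, and Lemma~\ref{lem:local} shows that the model is adapted.

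Finally, blow up a point $p$ of an adapted model. The exceptional curve can be polar only if $p$ lies on a polar curve, or if $D$ is regular at $p$ and $D(p)\ne0$. In both cases, no $D$-regular divisorial valuation has center $p$. So the new model is adapted.
\end{proof}

\subsubsection{Technical results: the phase surface}

Let $\cV$ be the set of divisorial valuations of $M$ that are nonnegative on $\cA$. The following lemma uses the exponential of a derivation, as in Seidenberg's work on integral closures~\cite{Seid66}.

\begin{lemma}\label{lem:flow}
Let $D\in\cD$ and $a\in M$. Suppose that $w(a)\ge0$ for every $D$-regular $w\in\cV$. Then $v(D^ja)\ge0$ for all $v\in\cV$ and all $j\ge0$.
\end{lemma}

\begin{proof}
Fix $v\in\cV$, and let $R=\cO_v[[t]]$, a regular local ring. The homomorphism $\theta=\exp(tD)\colon M\to M[[t]]$ maps $\cA$ into $R$, and hence $M$ into $\Frac R$. We must show that $\theta(a)\in R$. It suffices to show that $\theta(a)\in R_{\mathfrak p}$ for every prime $\mathfrak p$ of height one.

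The valuation ring $W=\theta^{-1}(R_{\mathfrak p})$ of $M$ contains $\cA$. It is stable under $D$, because $\theta D=\partial_t\theta$. So it is enough to prove that $W$ is either $M$ or the ring of a divisorial valuation.

Let $\partial_1,\partial_2$ be a basis of $\Der_k\cO_v$, acting on $R$ coefficientwise, and put
\[
J(b_1,b_2)=\det\bigl(\partial_i\theta(b_j)\bigr)_{i,j=1,2}.
\]
Setting $t=0$ shows that $J(b_1,b_2)\ne0$ if $b_1,b_2$ are algebraically independent. Suppose that the center of $W$ on a model is a closed point $p$ with local coordinates $b_1,b_2$. Then $J(b_1,b_2)\in R_{\mathfrak p}$. Blow up $p$, and suppose that the new center is again a closed point, with coordinates $\tilde b_1,\tilde b_2$. We have $db_1\wedge db_2=h\,d\tilde b_1\wedge d\tilde b_2$, where $h$ vanishes at the new center. Hence
\[
0\le\ord_{\mathfrak p}J(\tilde b_1,\tilde b_2)<\ord_{\mathfrak p}J(b_1,b_2).
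\]
After finitely many blow-ups the center is therefore a curve, and $W$ is its local ring.
\end{proof}

\begin{lemma}\label{lem:semiaffine}
Let $B$ be a connected curve on a model $S$ that supports a divisor of positive self-intersection, and let $U=S\setminus B$. Then $\cO(U)$ is finitely generated and $U\to\Spec\cO(U)$ is proper. In particular, a valuation is nonnegative on $\cO(U)$ if and only if its center meets $U$.
\end{lemma}

\begin{proof}
The intersection matrix of the components of $B$ is irreducible, has nonnegative off-diagonal entries, and has a positive eigenvalue. By the Perron--Frobenius theorem, its largest eigenvalue has a positive eigenvector. A nearby rational vector gives an effective divisor $H$ with support $B$ and with positive degree on each component of $B$. Thus $\cO_H(H)$ is ample, and a multiple of $H$ is base-point free~\cite[Chapter~III, Theorem~4.2]{Hartshorne}. Under the resulting morphism, $U$ is the preimage of an affine space. The claims follow from Stein factorization and the valuative criterion of properness.
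\end{proof}

\begin{definition}
A \emph{phase surface} of $\Sigma$ is a pair $(S,B)$ as in Lemma~\ref{lem:semiaffine} such that $B$ has simple normal crossings and, with $U=S\setminus B$:
\begin{enumerate}
\item[(P1)] the functions in $Y$ and the vector fields in $\cD$ are regular on $U$;
\item[(P2)] the center of every $v\in\cV$ meets $U$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:phase}
A phase surface exists. It can be computed if $k$ is computable.
\end{proposition}

\begin{proof}
Choose $a_1,\ldots,a_s\in\cA$ that generate the field $M$ and include $Y$. By Lemma~\ref{lem:adapted}, there is a model $S$ that is adapted to every $D\in\cD$ and on which every $a_i$ is a morphism to $\PP^1$. Let $\Gamma$ be the union of the polar curves of the $a_i$ and of the $D\in\cD$. Blowing up a point of $\Gamma$ replaces $\Gamma$ by its total transform, so we may assume that $\Gamma$ has simple normal crossings.

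The sum of the polar divisors of the $a_i$ is the pullback of an ample divisor under the morphism $S\to(\PP^1)^s$, which is birational onto its image. This sum is nef and big, so its support $B_0$ is connected. Let $B$ be the connected component of $\Gamma$ containing $B_0$.

We prove (P2) by adding the components of $B$ to $B_0$ one at a time. No $v\in\cV$ has its center in $B_0$, because $a_i\in\cA$. Suppose that the same holds for a connected curve $B_1$ with $B_0\subseteq B_1\subsetneq B$. Choose another component $E$ of $B$ that meets $B_1$, and put $B_2=B_1\cup E$. The curve $E$ is polar for some $D\in\cD$. Since $S$ is adapted, no $D$-regular $w\in\cV$ has its center in $B_2$. By Lemma~\ref{lem:flow}, every $v\in\cV$ is nonnegative on $\cO(S\setminus B_2)$. By Lemma~\ref{lem:semiaffine}, its center is not contained in $B_2$. This proves (P2).

Let $\widetilde\cA=\bigcap_{v\in\cV}\cO_v$. This ring contains $\cA$, and it is stable under $\cD$ by Lemma~\ref{lem:flow}. We claim that $\widetilde\cA=\cO(U)$. One inclusion is (P2). For the other, let $0\neq a\in\widetilde\cA$. The valuation of any curve not in $\Gamma$ belongs to $\cV$, so the poles of $a$ lie in $\Gamma$. Let $P$ be the part of its polar divisor supported on $\Gamma\setminus B$. This part is disjoint from $B$, so
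\[
0=\operatorname{div}(a)\cdot P\ge-P^2.
\]
Since $P$ is orthogonal to a nef and big divisor, the Hodge index theorem gives $P=0$. This proves the claim.

Thus $U$ is a resolution of the normal affine surface $X=\Spec\widetilde\cA$, and $Y$ and $\cD$ are regular on $X$. Successively contract the $(-1)$-curves contained in $U$. This preserves $B$ and (P2), and turns $U$ into the minimal resolution of $X$. In characteristic zero, every vector field on a normal surface lifts to its minimal resolution~\cite[Proposition~1.2]{BW}. Hence (P1) holds.

The construction starts with a resolution of a surface with function field $M$. It then uses the explicit blow-ups of Lemma~\ref{lem:adapted} and of this proof. The curves to be contracted are among the finitely many on which all the $a_i$ are constant. All these steps are effective.
\end{proof}

\subsubsection{Main theorem and algorithm for second-order equations}

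Let $(S,B)$ be a phase surface. A \emph{cylinder} in $U$ is an open subset isomorphic to $C\times\Af^1$, with $C\subsetneq\PP^1$ open and nonempty. We use the cylinder theorem of Fujita, Miyanishi, Sugie and Russell in the following form (see~\cite{MS,Russell} and~\cite[Chapter~2]{Miyanishi}):
\begin{quote}
Let $S$ be a smooth projective rational surface. Let $B$ be a connected curve with simple normal crossings that supports a divisor of positive self-intersection. If $H^0(S,m(K_S+B))=0$ for all $m\ge1$, then $S\setminus B$ contains a cylinder.
\end{quote}
A cylinder gives a rational map $\pi\colon S\dashrightarrow\PP^1$. For $t\in\PP^1$, let $m_t$ be the least multiplicity in $\pi^*(t)$ of a curve not contained in $B$. If there is no such curve, let $m_t=\infty$. We have $m_t=1$ for $t\in C$. The \emph{weight} of the cylinder is $\sum_t(1-1/m_t)$.

\begin{theorem}\label{thm:two}
Let $\Sigma$ be an input-polynomial system of order two over an algebraically closed field $k$ of characteristic zero, and let $(S,B)$ be a phase surface. The following are equivalent:
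\begin{enumerate}
\item[(a)] $\Sigma$ has a polynomial realization over $k$ with two states.
\item[(b)] $\Sigma$ has a polynomial realization over $k$.
\item[(c)] The $k$-algebra $\cA$ is isomorphic to a subalgebra of some $k[z_1,\ldots,z_N]$.
\item[(d)] $H^0\bigl(S,\Omega^1_S(\log B)^{\otimes m}\bigr)=0$ for all $m\ge1$.
\item[(e)] $U$ contains a cylinder of weight less than $2$.
\end{enumerate}
If they hold, every cylinder in $U$ has weight less than $2$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{lem:dictionary}.

\emph{(c) implies (d).} The embedding gives a dominant rational map $\PP^N\dashrightarrow S$. The valuation of a prime divisor of $\Af^N$ is trivial on $M$ or restricts to a multiple of an element of $\cV$. By (P2), the generic point of this divisor maps into $U$. So a section of $\Omega^1_S(\log B)^{\otimes m}$ pulls back to a tensor that is regular on $\Af^N$ and logarithmic along the hyperplane at infinity $H$. Since $\Omega^1_{\PP^N}(\log H)\cong\cO(-1)^{\oplus N}$, this tensor is zero. By dominance, so is the original section.

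\emph{(d) implies (e) and the last assertion.} The line bundle $\cO(m(K_S+B))$ embeds in $\Omega^1_S(\log B)^{\otimes2m}$, so $U$ contains a cylinder. We now argue as in~\cite[Section~3]{Zhu}. Suppose that some cylinder has weight at least $2$, and let $m\geq1$ be divisible by all finite $m_t$. The divisor
\[
mK_{\PP^1}+\sum_t m(1-1/m_t)\,t
\]
has nonnegative degree, so it has a nonzero section $\omega$. In a local parameter $\tau$ at $t$, this section is a regular multiple of $\tau^{m/m_t}(d\tau/\tau)^{\otimes m}$. Hence $\pi^*\omega$ is logarithmic along $B$. It is regular along the other curves over $t$, because $\tau$ vanishes on them to order at least $m_t$. It is also regular along the curves that dominate $\PP^1$. This contradicts (d).

\emph{(e) implies (a).} There is a nonconstant morphism $\gamma\colon\Af^1\to\PP^1$ whose ramification index at each point $s_0$ equals $m_{\gamma(s_0)}$. Indeed, weight less than $2$ leaves two cases.
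\begin{itemize}
\item At most two of the $m_t$ exceed one, and at most one is infinite. Move the corresponding points into $\{0,\infty\}$ so that $m_0$ is finite, and take $\gamma(s)=s^{m_0}$.
\item Exactly three exceed one, and they are $(2,2,l)$ with $l$ finite, $(2,3,3)$, $(2,3,4)$ or $(2,3,5)$. Take the quotient map of $\PP^1$ by the corresponding finite group, restricted to $\Af^1$.
\end{itemize}
Write $M=k(\pi,z)$, where $z$ is the coordinate on the second factor of the cylinder. Embed $M$ in $k(s,z)$ by $\pi\mapsto\gamma(s)$. Each $D\in\cD$ extends uniquely to this finite extension.

Let $T$ be the finite set of $s_0\in\Af^1$ with $\gamma(s_0)\notin C$. Fix $s_0\in T$, and put $t=\gamma(s_0)$ and $\sigma=s-s_0$. Choose a curve $E\not\subseteq B$ over $t$ with multiplicity $m_t$. The field $k((\sigma))$ is obtained from the completion of $k(\pi)$ at $t$ by adjoining an $m_t$-th root of a local parameter. Adjoining this root to the completion of $M$ along $E$ gives an unramified extension. So $k(s,z)$ has a divisorial valuation $\nu$ with $\nu(\sigma)=1$ that is unramified over $\ord_E$. By (P1), $\cO_\nu$ contains $Y$ and is stable under $\cD$.

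We describe $\cO_\nu$ in coordinates. Put $z_0=z/\sigma^{\nu(z)}$. As long as the residue of $z_i$ is a constant $c_i\in k$, put $z_{i+1}=(z_i-c_i)/\sigma$. The forms $d\sigma\wedge dz_i$ are regular at $\nu$, and their orders decrease by one at each step. So the process stops at some $z_i$ with transcendental residue, and $\cO_\nu=k[\sigma,z_i]_{(\sigma)}$. Here
\[
z_i=(z-a_{s_0})/\sigma^{j(s_0)}\qquad\text{for some } a_{s_0}\in k(s),\ j(s_0)\in\ZZ.
\]

By the Chinese remainder theorem, there is $a\in k(s)$, regular on $\Af^1\setminus T$, such that $\ord_{s_0}(a-a_{s_0})\ge j(s_0)$ for all $s_0\in T$. Put
\begin{equation}\label{eq:w}
w=(z-a)\prod_{s_0\in T}(s-s_0)^{-j(s_0)}.
\end{equation}
For $s_0\in T$, the local ring of $k[s,w]$ at $(s-s_0)$ is the ring $\cO_\nu$ above. Away from these lines, $\Spec k[s,w]$ is \'etale over the cylinder. Thus $Y$ and $\cD$ are regular at every height-one prime of $k[s,w]$, and hence on $k[s,w]$. Lemma~\ref{lem:dictionary} gives (a).
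\end{proof}

\begin{algorithm}[H]
\caption{PolynomialRealization SecondOrder}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A rational system $\Sigma$ of order two over a computable algebraically closed field of characteristic zero.
\ENSURE A polynomial realization with two states, or NO if there is none with any number of states.
\STATE Starting from the outputs, alternately take coefficients with respect to $\bu$ and differentiate, until the field generated by the coefficients stabilizes. If some expression is not polynomial in $\bu$, return NO.
\STATE Compute a phase surface $(S,B)$ by Proposition~\ref{prop:phase}.
\STATE Search in parallel for an $m\ge1$ with $H^0(S,m(K_S+B))\ne0$ and for a cylinder in $S\setminus B$. If the first search succeeds, return NO.
\STATE If the cylinder found has weight at least $2$, return NO.
\STATE Compute $\gamma$ and the function $w$ of~\eqref{eq:w}. Return the system given by $Y$ and $\cD$ in the states $s,w$.
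\end{algorithmic}
\end{algorithm}

\begin{corollary}
Algorithm~\ref{alg} terminates and is correct.
\end{corollary}

\begin{proof}
Step~1 terminates because every subfield of $k(\bx)$ containing $k$ is finitely generated. It either shows that $\Sigma$ is not input-polynomial, or it produces elements of $\cA$ that generate $M$. In Step~3, the spaces of sections are computable. Rational maps $C\times\Af^1\dashrightarrow S$ can be enumerated, and elimination decides whether such a map is an open immersion into $U$. By the cylinder theorem, one of the two searches succeeds. Correctness follows from Lemma~\ref{lem:dictionary} and Theorem~\ref{thm:two}.
\end{proof}

\begin{remark}
Let $\mathbf g$ be a rational parametrization of an affine surface. For the system $\bx'=0$, $\by=\mathbf g(\bx)$, the algebra $\cA$ is the coordinate ring of the surface. So Algorithm~\ref{alg} decides whether a rational surface has a polynomial parametrization, not necessarily proper, and finds one if it does. We make no claim about efficiency.
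\end{remark}

\begin{example}\label{ex:resonance}
For $\lambda\in\CC^*$, consider the IO-equation
\[
2yy''=\lambda(y'^2-1).
\]
Its surface has the polynomial parametrization $(s,\,1+st,\,\lambda t(2+st)/2)$, so it satisfies the necessary conditions of~\cite[Section~3.2.2]{FOS}. However, it has a polynomial realization if and only if $\lambda$ is a positive integer.

Indeed, in a polynomial realization, let $p$ be an irreducible factor of $y$. Then $p$ divides $W=y'^2-1$. So $p\nmid y'$, which gives $\ord_py=1$ and $p\nmid p'$. Since $W'/W=\lambda y'/y$, formula~\eqref{eq:log} gives $\lambda=\ord_pW$. Conversely, for $\lambda\in\ZZ_{>0}$ a realization is
\[
x_1'=1+x_1^\lambda x_2,\qquad x_2'=-\tfrac{\lambda}{2}x_1^{\lambda-1}x_2^2,\qquad y=x_1.
\]
In every polynomial realization, $y^\lambda$ divides $W$, which forces $\deg\mathbf f\ge\lambda/2$. The IO-equation, in contrast, is always quadratic.
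\end{example}

\begin{example}
Unlike in order one~\cite[Theorem~2]{FOS}, a polynomial realization cannot always be chosen observable. The system
\[
x_1'=2+2x_1x_2,\qquad x_2'=-x_2^2,\qquad y=x_1^2
\]
has the IO-equation $3y'^2=4y(y''+4)$. In any polynomial realization over $\CC$, let $p$ be an irreducible factor of $y$ with multiplicity $e$. If $p\mid p'$, the left side has order at least $2e$ and the right side has order $e$, which is impossible. So $\ord_py'=e-1$, and comparing orders excludes $e=1$ and $e\ge3$. Hence $y$ is the square of a polynomial in the states. It is not a square in $M=\CC(y,y')$.
\end{example}

\subsection{Higher order realizations}\label{sec:higher}

From now on, $k$ is any field of characteristic zero. We show that the conditions of Lemma~\ref{lem:dictionary} need only be met along each hypersurface separately. This is not immediate: when there are more than $n$ states, a derivation of $M$ has many extensions, and different hypersurfaces may require different ones.

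\subsubsection{Technical preparation: admissible valuations and submersions}

Let $\Sigma$ be input-polynomial, and let $w$ be a divisorial valuation of a finitely generated extension of $M$.

\begin{definition}
The valuation $w$ is \emph{admissible} if it is trivial on $M$, or if $w|_M=ev$, with $v$ divisorial, and
\begin{enumerate}
\item $Y\subset\cO_v$ and $D\cO_v\subseteq\cO_v$ for all $D\in\cD$;
\item if $e>1$, then $D\fm_v\subseteq\fm_v$ for all $D\in\cD$.
\end{enumerate}
\end{definition}

Admissibility depends only on the function $w|_M$.

\begin{lemma}\label{lem:admissible}
The valuation $w$ is admissible if and only if $Y\subset\cO_w$ and every $D\in\cD$ extends to a derivation of $\Frac\cO_w$ that preserves $\cO_w$.
\end{lemma}

\begin{proof}
Suppose that the latter conditions hold and that $w|_M=ev$. Then $\cO_v=M\cap\cO_w$ contains $Y$ and is stable under $\cD$. If $e>1$, then $\fm_v\subseteq\fm_w^2$, so $D\fm_v\subseteq M\cap\fm_w=\fm_v$.

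Conversely, let $w$ be admissible; then $Y\subset\cO_w$. Let $t$ be a uniformizer of $w$, and let $b_1,b_2,\ldots$ lift a transcendence basis of $\kappa(w)$. Their differentials form a basis of $\Omega_{\cO_w/k}$, so a derivation of $\cO_w$ can be prescribed freely on these elements. It suffices to match $D$ on a transcendence basis of $M$.

If $w$ is trivial on $M$, include such a basis among the $b_j$. Otherwise, choose $b_1,\ldots,b_{n-1}$ in $\cO_v$ and let $\tau$ be a uniformizer of $v$. These $n$ elements form a transcendence basis of $M$. If $e=1$, take $t=\tau$.

If $e>1$, write $\tau=\varepsilon t^e$. Choose a derivation $\delta_0$ of $\cO_w$ with $\delta_0t=0$ and $\delta_0b_j=Db_j$ for $j<n$. For $\delta=\delta_0+\lambda t\,\partial_t$ we have
\[
\frac{\delta\tau}{\tau}=\frac{\delta_0\varepsilon}{\varepsilon}+\lambda\Bigl(e+t\,\frac{\partial_t\varepsilon}{\varepsilon}\Bigr).
\]
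The coefficient of $\lambda$ is a unit, and $D\tau/\tau\in\cO_v$. So $\delta\tau=D\tau$ for a suitable $\lambda\in\cO_w$.
\end{proof}

The next proof uses the flows of Gromov and Winkelmann~\cite{Gromov,Winkelmann}, iterated as in~\cite{Kusakabe}, to make a critical locus small. It then straightens this locus as in~\cite{Kaliman}, and avoids it by means of Broughton's polynomial $s+s^2t$~\cite{Broughton}.

\begin{proposition}\label{prop:submersion}
Let $V\subseteq\Af^N_k$ be open, with complement of codimension at least two. Let $T_V\to\cN$ be a surjection onto a vector bundle of rank $n\ge1$. Then there is a $k$-morphism $\psi\colon\Af^{2n+2}\to V$ such that the composite
\[
T_{\Af^{2n+2}}\longrightarrow\psi^*T_V\longrightarrow\psi^*\cN
\]
is surjective. In particular, there is a smooth $k$-morphism $\Af^{2N+2}\to V$.
\end{proposition}

\begin{proof}
\emph{Step 1: a critical locus of high codimension.} Let $Z=\Af^N\setminus V$, and let $x$ be a geometric point of $V$. For a general direction $\nu\in k^N$, the projective line through $x$ with direction $\nu$ misses the closure of $Z$. The projection along $\nu$ is then finite on $Z$, and the image of $Z$ misses the image of $x$. So there is a polynomial $h$ over $k$, constant along $\nu$, that vanishes on $Z$ but not at $x$. The automorphisms $\bz\mapsto\bz+t\,h(\bz)\nu$ preserve $V$.

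Finitely many such vector fields $h\nu$ span $T_V$. Composing their flows gives a morphism $\rho\colon V\times\Af^l\to V$. Each $\rho(\cdot,\mathbf t)$ is an automorphism, and each $\rho(x,\cdot)$ is smooth at $\mathbf t=0$.

Given $\Phi\colon\Af^m\to V$ with critical locus $R$, consider $(x,\mathbf t)\mapsto\rho(\Phi(x),\mathbf t)$. Its critical locus is contained in $R\times\Af^l$ and misses $R\times\{0\}$. So it is empty or has larger codimension than $R$. Starting with a $k$-point of $V$ and iterating, we obtain $\Phi\colon\Af^m\to V$ that is smooth on an open set $W$ whose complement has codimension greater than $q:=2n+1$.

\emph{Step 2: a small smooth critical locus.} Let $P$ be the space of affine maps $L\colon\Af^q\to\Af^m$. The map
\[
P\times\Af^q\to\Af^m\times\Hom(k^q,k^m),\qquad(L,x)\mapsto(L(x),dL),
\]
is smooth. Over $W$, composition with $T_W\to\Phi^*\cN$ is a surjection of vector bundles onto $\Hom(k^q,\Phi^*\cN)$. Among $n\times q$ matrices, those of rank $n-1$ form a smooth locus of codimension $n+2$. Those of smaller rank have codimension at least $2(n+3)>q$.

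By a dimension count and generic smoothness, a general $L\in P(k)$ therefore maps $\Af^q$ into $W$, and the closed set $R'$ where $T_{\Af^q}\to(\Phi L)^*\cN$ is not surjective is empty or smooth of dimension $n-1$.

\emph{Step 3: straightening.} Since $2\dim R'+1\le2n-1$, a general linear projection $\Af^{2n+1}\to\Af^{2n-1}$ restricts to a closed embedding of $R'$. On $R'$, the two remaining coordinates are then polynomials in the first $2n-1$. After composing with a triangular automorphism, we may assume that $R'\subseteq\Af^{2n-1}\times\{(0,0)\}$.

\emph{Step 4: avoiding the critical locus.} Define $\beta\colon\Af^3\to\Af^2$ by $\beta(r,s,t)=(a,b)$, where
\[
a=1+s+s^2t,\qquad b=s+ra.
\]
The polynomials $a$ and $b$ have no common zero. The form $da=(1+2st)\,ds+s^2dt$ never vanishes, and $da\wedge db=da\wedge(ds+a\,dr)$. This is nonzero where $a\ne0$. Where $a=0$, we have $s\ne0$, and it equals $s^2\,dt\wedge ds\ne0$. So $\beta$ is smooth and misses the origin. Composing the map of Step~3 with $\mathrm{id}\times\beta\colon\Af^{2n+2}\to\Af^{2n+1}\setminus R'$ gives $\psi$.

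The last assertion is the case $\cN=T_V$.
\end{proof}

\subsubsection{Main theorem for arbitrary order}

\begin{theorem}\label{thm:general}
Let $\Sigma$ be an input-polynomial system of order $n$ over a field $k$ of characteristic zero. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma$ has a polynomial realization over $k$ with $2n+2$ states.
\item[(b)] $\Sigma$ has a polynomial realization over $k$.
\item[(c)] There is a $k$-embedding $M\subseteq k(z_1,\ldots,z_N)$ such that $\ord_p$ is admissible for every irreducible $p\in k[\bz]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:dictionary} and~\ref{lem:admissible}, it remains to show that (c) implies (a). Under (c), we have $Y\subset k[\bz]$. Let $\cN$ be the image of the restriction map from $T_{\Af^N}$ to the constant sheaf $\Der_k(M,k(\bz))$. It is coherent and torsion-free of rank $n$. By Lemma~\ref{lem:admissible}, each $D\in\cD$ lies in its stalk at every point of codimension one. So there is an open set $V$, with complement of codimension at least two, on which $\cN$ is a vector bundle and each $D$ is a section of $\cN$. Take $\psi$ from Proposition~\ref{prop:submersion}.

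The map $\psi$ need not be dominant, so we check that the elements of $M$ can be pulled back. Let $\xi$ be the image of the generic point, let $(R,\fm)$ be its local ring, and let $t_1,\ldots,t_c$ be a regular system of parameters. The forms $dt_j$ vanish on the image of $d\psi$. This image and the kernel of $T_V\to\cN$ together span the tangent space. Hence there are derivations $\delta_1,\ldots,\delta_c$ of $R$ that annihilate $M$ and for which $(\delta_it_j)$ is the identity matrix modulo $\fm$.

Write a nonzero $a\in M$ as $p/q$, with $p$ and $q$ coprime in the factorial ring $R$. From $\delta_ia=0$ we get $p\mid\delta_ip$. Suppose that $p\in\fm^d\setminus\fm^{d+1}$ with $d\ge1$. Some partial derivative of the initial form of $p$ is nonzero, so $\delta_ip\notin\fm^d$ for some $i$. This is a contradiction. Thus $p$ is a unit, and so is $q$ by the same argument. Therefore $M\subseteq R$, and $\psi^*$ embeds $M$ in the function field of $\Af^{2n+2}$.

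The elements of $\psi^*Y$ are polynomials. A surjection of vector bundles on an affine variety is surjective on global sections. So for each $D\in\cD$ there is a polynomial vector field $\widetilde D$ on $\Af^{2n+2}$ that maps to the section $\psi^*D$ of $\psi^*\cN$. For $a\in M$, the form $da$ factors through $\cN$ near $\xi$. Hence $\widetilde D(\psi^*a)=\psi^*(Da)$, and Lemma~\ref{lem:dictionary} gives (a).
\end{proof}

\section{Realizations with identifiable parameters}\label{sec:ident}

In order one, a rational realization over $\FF$ and a polynomial realization over a larger field together give a polynomial realization over $\FF$~\cite[Theorem~3]{FOS}. The proof there uses the fact that the denominators are powers of one linear polynomial. We show that monomial denominators lead to the same conclusion in every order, if additional states are allowed.

\subsection{Descent of polynomial realizations}

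\begin{theorem}\label{thm:descent}
Let $\Sigma_0$ be an observable system over a field $k$ of characteristic zero, with states $z_1,\ldots,z_n$ and right-hand sides in $k[\bu,\bz,(z_1\cdots z_r)^{-1}]$, where $1\le r\le n$. Let $\Sigma$ be a polynomial realization of $\Sigma_0$ over a field $K\supseteq k$, with states $x_1,\ldots,x_N$. Regard the $z_i$ as elements of $K(\bx)$ by Lemma~\ref{lem:dictionary}. Assume that
\begin{enumerate}
\item[(i)] $r=1$, or
\item[(ii)] $z_i=x_i$ for $i=1,\ldots,r$.
\end{enumerate}
Then $\Sigma_0$ has a polynomial realization over $k$ with $2n+2$ states.
\end{theorem}

\begin{proof}
We may assume that $K$ is finitely generated over $k$. We construct an embedding of $M=k(\bz)$ that satisfies Theorem~\ref{thm:general}(c). The idea is to let $z_i$ vanish only along hypersurfaces whose function fields contain $K$, and to imitate $\Sigma$ along them.

\emph{Step 1: valuations coming from $\Sigma$.} In case (ii), put $w_i=\ord_{x_i}$ and $d=1$. In case (i), we have $z_1\notin K$, so there is an irreducible $p\in K[\bx]$ with $d=\ord_pz_1\ne0$. Replacing the state $z_1$ by $1/z_1$ if necessary, assume that $d>0$, and put $w_1=\ord_p$. In both cases, the $w_i$ are divisorial over $k$, and they are admissible by Lemma~\ref{lem:admissible}.

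There are a finitely generated extension $L$ of $k$ and, for each $i\le r$, a $k$-embedding
\begin{equation}\label{eq:formal}
K(\bx)\to L(\zeta_j:j\le r,\ j\ne i)((t)),\qquad z_i\mapsto t^d,\quad z_j\mapsto\zeta_j,
\end{equation}
under which $\ord_t$ restricts to $w_i$. Here the $\zeta_j$ are indeterminates. In case (ii), take $L=K(x_{r+1},\ldots,x_N)$. In case (i), identify the completion with $\kappa(w_1)((p))$. Obtain $L$ by adjoining to $\kappa(w_1)$ a $d$-th root of the leading coefficient of $z_1$, and take $t=z_1^{1/d}$.

\emph{Step 2: hypersurfaces over $k$.} Write $L$ as the function field of an irreducible hypersurface over $k$, and let $G$ be the homogenization of its equation. The function field of the cone $G=0$ contains $L$. By Euler's identity, $dG\ne0$ wherever $G\ne0$.

Let $G_1,\ldots,G_r$ be copies of $G$ in disjoint sets of variables. Let $E$ be the field of rational functions over $k$ in all these variables, and let $\widehat E_i$ be its completion at $G_i$. This completion has a coefficient field containing $L$ and the other sets of variables, and those variables are algebraically independent over $L$. We can thus substitute $t=G_i$ and $\zeta_j=G_j^d$ in~\eqref{eq:formal}. This gives $k$-embeddings $\iota_i\colon M\to\widehat E_i$ with
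\[
\iota_i(z_j)=G_j^d\quad(j\le r),\qquad \ord_{G_i}\circ\,\iota_i=w_i|_M.
\]

\emph{Step 3: approximation.} There is an integer $\ell\geq0$ with the following property.
\begin{enumerate}
\item[($*$)] Let $E'\supseteq\widehat E_i$ be an extension of discretely valued fields with ramification index one. If a $k$-embedding $\iota\colon M\to E'$ satisfies $\ord(\iota z_j-\iota_iz_j)\ge\ell$ for all $j$, then $\ord\circ\,\iota=w_i|_M$.
\end{enumerate}
To see this, write $w_i|_M=ev$. The ring $\cO_v$ is a localization of some $k[b_1,\ldots,b_s]$ at a prime, and we may take $b_1$ to be a uniformizer. The $b_j$ are rational functions of $\bz$. So for large $\ell$, independently of $E'$, we have $\ord(\iota b_j-\iota_ib_j)>e$ for all $j$. The valuation ring of $\ord\circ\,\iota$ then dominates $\cO_v$, and hence equals it. Also, $\ord\iota b_1=e$. This proves ($*$).

By weak approximation, choose $\rho_j\in E$ for $j>r$ such that $\ord_{G_i}(\rho_j-\iota_iz_j)\ge\ell$ for all $i\le r$. Put $Q=G_1\cdots G_r$, and write
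\[
\rho_j=\frac{A_j}{Q^bH},
\]
where $A_j$ and $H$ are polynomials, $b\geq0$, and $H$ is coprime to $Q$.

\emph{Step 4: removing the other denominators.} The set $Q=H=0$ has codimension at least two. By Proposition~\ref{prop:submersion}, there is a smooth $k$-morphism $\psi$ from some $\Af^m$ to its complement. We pull back along $\psi$ and keep the same notation. Now $Q$ and $H$ have no common zero, so there is a polynomial $H^*$ with $H^*H\equiv1\pmod{Q^{b+\ell}}$.

With new variables $t_{r+1},\ldots,t_n$, define
\[
\iota(z_j)=G_j^d\quad(j\le r),\qquad
\iota(z_j)=\frac{A_jH^*}{Q^b}+Q^\ell t_j\quad(j>r).
\]
These formulas give a smooth morphism from the open set $Q\ne0$ in $\Af^m\times\Af^{n-r}$ to the open set $z_1\cdots z_r\ne0$ in $\Af^n$. In particular, $\iota$ is an embedding of $M$.

Let $q$ be an irreducible polynomial on $\Af^m\times\Af^{n-r}$. Suppose first that $q\nmid Q$. Both $Y$ and $\cD$ are regular where $z_1\cdots z_r\ne0$, and vector fields lift locally along smooth morphisms. So $\ord_q$ is admissible by Lemma~\ref{lem:admissible}.

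Suppose next that $q\mid G_i$. Since $\psi$ is smooth, $\ord_q$ extends the valuation $\ord_{G_i}$ of $E$ with ramification index one. By construction, $\ord_q(\iota z_j-\iota_iz_j)\ge\ell$ for all $j$. By ($*$), $\ord_q$ restricts to $w_i|_M$, so it is admissible. Theorem~\ref{thm:general} completes the proof.
\end{proof}

\subsection{Finding a globally identifiable reparametrization}

The system $\Sigma_0$ need not be known in advance: its existence can be read off from the IO-equations.

\begin{corollary}\label{cor:ident}
Let $\Sigma$ be a polynomial system of order $n$ over $\CC(\bc)$. Assume that it has a single output $y_1=g(\bx)$, or that its outputs $y_1,\ldots,y_r$ are distinct states. Assume that its IO-equations have the form
\[
\mu_i\,y_i^{(n_i)}=P_i\qquad(i=1,\ldots,r),
\]
where $n_i\ge1$ and $\sum_in_i=n$, each $\mu_i$ is a monomial in $y_1,\ldots,y_r$, and each $P_i$ is a polynomial in $\bu,\bu',\ldots$ and the $y_j^{(l)}$ with $l<n_j$. Then $\Sigma$ has a globally identifiable polynomial reparametrization with $2n+2$ states.
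\end{corollary}

\begin{proof}
Put $K=\CC(\bc)$ and $\mu=y_1\cdots y_r$. Let $\eta$ be the tuple of the $n$ elements $y_j^{(l)}$ with $l<n_j$. They generate $K\langle\by,\bu\rangle$ over $K\langle\bu\rangle$, so they are algebraically independent over $K\langle\bu\rangle$.

The $P_i$ have coefficients in $\FF$. Indeed, expand the equations in an $\FF$-basis of $K$ that contains $1$. Every component lies in the IO-ideal, because this ideal is defined over $\FF$. The components other than that of $1$ are relations among the $\eta$, so they vanish. Hence
\[
R=\FF\{\bu\}[\eta,\mu^{-1}]
\]
is a differential subring of $K[\bx,\mu^{-1}]\{\bu\}$.

For large $j$, the operator $\partial_{i,j}$ annihilates $\eta$ and so preserves $R$. By~\eqref{eq:commutator}, it preserves $R$ for all $j$. By Taylor's formula, $R$ contains the coefficients of its elements with respect to $\bu,\bu',\ldots$. Thus $R=R_0[\bu,\bu',\ldots]$, where
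\[
R_0=R\cap K(\bx)\cong R/(\bu,\bu',\ldots).
\]
So $R_0=\FF[\bz,(z_1\cdots z_r)^{-1}]$, where the algebraically independent elements $z_1,\ldots,z_n$ are obtained from $\eta$ by setting $\bu=\bu'=\cdots=0$, and $z_i=y_i$ for $i\le r$.

Each $z_j'$ lies in $R\cap K(\bx)[\bu]=R_0[\bu]$. These expressions, with the outputs $y_i=z_i$, define a system $\Sigma_0$ over $\FF$. Its differential field is $\Frac R=\FF\langle\by,\bu\rangle$, so it is an observable realization of $\Sigma$. Now apply Theorem~\ref{thm:descent} with $k=\FF$.
\end{proof}

\subsection{Examples}

The IO-equations computed in~\cite{FOS} for the Lotka--Volterra model and for the output $I$ of the SEIR model have the shape required in Corollary~\ref{cor:ident}. The following two examples show the limits of the corollary.

\begin{example}[Identifiability can cost observability]\label{ex:norm}
The observable model
\[
x_1'=c+x_1x_2,\qquad x_2'=-\tfrac12x_2^2,\qquad y=x_1
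\]
has the IO-equation $2yy''=y'^2-h$, where $h=c^2$. So $\FF=\CC(h)$, and Corollary~\ref{cor:ident} applies. Here two states are enough:
\[
z_1'=0,\qquad z_2'=1,\qquad y=\tfrac12\bigl((1+z_1z_2)^2-hz_2^2\bigr).
\]
However, no polynomial realization over $\FF$ is observable. In such a realization, $y'^2\equiv h$ modulo each irreducible factor of $y$. So each factor splits over $\FF(c)$ into two conjugate factors, and $y=\lambda(A^2-hB^2)$ with $\lambda\in\FF^*$ and $A,B\in\FF[\bz]$. Observability would give $A,B\in\FF(y,y')$. But then $A^2-hB^2$ has even $y$-adic valuation, since $h$ is not a square in $\FF(y')$. This is a contradiction.
\end{example}

\begin{example}[A condition on the denominators is needed]\label{ex:quadric}
Consider the model
\[
x_1'=\alpha x_1,\qquad x_2'=-\alpha x_2,\qquad y=X_1+X_2+\beta X_3,
\]
where $X_1=x_1$, $X_2=x_2(2+x_1x_2)$ and $X_3=1+x_1x_2$. Put $a=\alpha^2$ and $b=\beta^2$. We have $y'=\alpha(X_1-X_2)$, $y''=a(X_1+X_2)$ and $X_1X_2=X_3^2-1$. So the model is observable, and its IO-equation is
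\[
b\,y''^2-ab\,y'^2-4(ay-y'')^2+4a^2b=0.
\]
Thus $\FF=\CC(a,b)$. This smooth quadric has the $\FF$-point $(y,y',y'')=(2\sqrt{-1},\,0,\,2a\sqrt{-1})$, so it is rational over $\FF$. Hence there is an observable rational realization over $\FF$.

There is no polynomial realization over $\FF$, with any number of states. Otherwise, let $d\geq1$ be the largest of the degrees of $y,y',y''$ in the states. Their homogeneous parts of degree $d$ would give a nontrivial zero of the quadratic form $\langle b,-ab,-4\rangle$ over $\FF(\bz)$, and hence over $\FF$. This form is similar to $\langle1,a,b\rangle$, which is anisotropic over $\CC(a,b)$. So the direct analogue of~\cite[Theorem~3]{FOS} fails in order two.
\end{example}

\begin{thebibliography}{99}

\bibitem{Bartosiewicz} Z.~Bartosiewicz, Minimal polynomial realizations, Math. Control Signals Systems 1 (1988) 227--237.

\bibitem{Broughton} S.~A.~Broughton, Milnor numbers and the topology of polynomial hypersurfaces, Invent. Math. 92 (1988) 217--241.

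\bibitem{Brunella} M.~Brunella, Birational Geometry of Foliations, IMPA Monographs 1, Springer, 2015.

\bibitem{BW} D.~Burns, J.~Wahl, Local contributions to global deformations of surfaces, Invent. Math. 26 (1974) 67--88.

\bibitem{DPR} A.~Demin, G.~Pogudin, C.~Rackauckas, Observable functions of rational ODE models and how to find them, arXiv:2609.06134 (2026).

\bibitem{FOS} S.~Falkensteiner, A.~Ovchinnikov, J.~R.~Sendra, Algorithm for globally identifiable reparametrizations of ODEs, arXiv preprint (January 2024).

\bibitem{FPS} S.~Falkensteiner, D.~Pavlov, J.~R.~Sendra, On real and observable rational realizations of input-output equations, arXiv:2303.16799 (2023).

\bibitem{Forsman} K.~Forsman, On rational state space realizations, in: Nonlinear Control Systems Design 1992, IFAC Symposia Series, 1993.

\bibitem{Gromov} M.~Gromov, Oka's principle for holomorphic sections of elliptic bundles, J. Amer. Math. Soc. 2 (1989) 851--897.

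\bibitem{Hartshorne} R.~Hartshorne, Ample Subvarieties of Algebraic Varieties, Lecture Notes in Math. 156, Springer, 1970.

\bibitem{Kaliman} S.~Kaliman, Extensions of isomorphisms between affine algebraic subvarieties of $k^n$ to automorphisms of $k^n$, Proc. Amer. Math. Soc. 113 (1991) 325--334.

\bibitem{KM} J.~Koll\'ar, S.~Mori, Birational Geometry of Algebraic Varieties, Cambridge University Press, 1998.

\bibitem{Kusakabe} Y.~Kusakabe, Thom's jet transversality theorem for regular maps, arXiv:2004.13539 (2020).

\bibitem{MOS} N.~Meshkat, A.~Ovchinnikov, T.~Scanlon, Algorithm to find new identifiable reparametrizations of parametric rational ODE models, arXiv preprint (2023).

\bibitem{Miyanishi} M.~Miyanishi, Open Algebraic Surfaces, CRM Monograph Series 12, Amer. Math. Soc., 2001.

\bibitem{MS} M.~Miyanishi, T.~Sugie, Affine surfaces containing cylinderlike open sets, J. Math. Kyoto Univ. 20 (1980) 11--42.

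\bibitem{Okamoto} K.~Okamoto, Sur les feuilletages associ\'es aux \'equations du second ordre \`a points critiques fixes de P.~Painlev\'e, Japan. J. Math. 5 (1979) 1--79.

\bibitem{OPPS} A.~Ovchinnikov, A.~Pillay, G.~Pogudin, T.~Scanlon, Identifiable specializations for ODE models, arXiv preprint (2023).

\bibitem{PP} D.~Pavlov, G.~Pogudin, On realizing differential-algebraic equations by rational dynamical systems, in: Proc. ISSAC 2022; arXiv:2203.03555.

\bibitem{PDS} S.~P\'erez-D\'iaz, J.~R.~Sendra, Computing birational polynomial surface parametrizations without base points, arXiv:2011.07794 (2020).

\bibitem{Russell} P.~Russell, On affine-ruled rational surfaces, Math. Ann. 255 (1981) 287--302.

\bibitem{Seid66} A.~Seidenberg, Derivations and integral closure, Pacific J. Math. 16 (1966) 167--173.

\bibitem{Seid68} A.~Seidenberg, Reduction of singularities of the differential equation $A\,dy=B\,dx$, Amer. J. Math. 90 (1968) 248--269.

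\bibitem{Winkelmann} J.~Winkelmann, On automorphisms of complements of analytic subsets in $\CC^n$, Math. Z. 204 (1990) 117--127.

\bibitem{Zhu} Y.~Zhu, Log rationally connected surfaces, arXiv:1412.2665 (2014).

\end{thebibliography}
\end{document}
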